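# Network Dependent Consistency in Distributed Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian with countably many hypotheses learns the true one under any positive prior. We ask whether this remains true for the push-sum learning rule of Nedić, Olshevsky and Uribe, whose rate on finite hypothesis sets is network independent. It does not. For every agent of every uniformly strongly connected graph sequence, we give a necessary and sufficient condition on the prior for almost sure consistency in all models. On a fixed undirected graph with prior proportional to $m^{-2}$, it holds exactly for the agents with more than half the average degree. The condition comes from a sharp time-uniform bound on the overconfidence of the beliefs. We also determine when a network independent exponential rate survives, and we give a modified rule that keeps the original rate and is consistent for every prior.

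## I. Introduction

Sensors, robots and people often have to identify the source of their data by combining private observations with the opinions of a few neighbors. Distributed non-Bayesian learning models this by letting each agent alternate a pooling step with a Bayesian step. In this paper the agents communicate over *time-varying directed* graphs and choose among *countably many* hypotheses, and we determine which of them are guaranteed to learn.

Early work pooled beliefs by arithmetic averages [1]. Geometric pooling led to exponential rates on fixed graphs [2], [3] and on time-varying directed graphs [4], with an exponent that depends on how balanced the network is. Nedić, Olshevsky and Uribe [5] removed this dependence by means of the push-sum protocol [6], [7]. In their rule each agent carries a weight $y_k^i$ and raises its likelihood to the power $1/y_k^i$. For finitely many hypotheses and likelihoods bounded away from zero, they showed that the network affects only a transient time. The rule was later adapted to Gaussian estimation [8] and to uncertain models [9].

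General infinite hypothesis sets have been treated for doubly stochastic weights, under covering conditions in [10], [11] and parametric regularity conditions in [12]. For a single Bayesian, the countable case needs no such conditions: by Doob's theorem [13], a true, identifiable hypothesis with positive prior mass is always learned. For more general priors, raising the likelihood to a power below one is known to help [14], [15]. Summability of a power of the prior appears as a sufficient condition in the work of Barron and Cover [16] and Walker [17].

This suggests that Doob's theorem should hold for the rule of [5], where the exponent of each observation converges geometrically to $1/n$. However, an agent with weight below one always gives its *newest* observation an exponent above one. We show that this single observation can defeat the entire past infinitely often. To our knowledge, this question has not been considered before.

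We make three contributions. First, we characterize the priors under which a given agent is consistent in every model. No moment, boundedness or covering assumption is made on the likelihoods. The main tool is a sharp counterpart of Ville's inequality [18] for push-sum beliefs. Second, for hypotheses separated from the truth we prove a dichotomy: either the agent learns at a network independent rate in all such models, or it is inconsistent in one of them. Finally, we show that a change in the rule removes the obstruction at no cost in the asymptotic rate.

Section II describes the problem and states the results. Section III contains the proofs, and Section IV gives conclusions and open questions.

*Notation*: Superscripts index agents and subscripts index time. The entries of a matrix $A$ are $[A]_{ij}$. We write $A_{k:t}=A_k\cdots A_t$, and $A_{k-1:k}$ is the identity. The all-ones vector is $\mathbf 1$, indicators are written $\mathbb 1$, and $x^+=\max(x,0)$. The letter $C$ denotes finite constants that depend only on the number of agents $n$ and the connectivity period $B$.

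## II. Problem Statement and Main Results

There are $n\ge2$ agents and a countable hypothesis set $\Theta$ with a common, strictly positive prior $\pi$. A *model* consists of strictly positive probability densities $l^j(\cdot|\theta)$, one for each agent and hypothesis, and a true hypothesis $\theta^*$. At times $k=1,2,\dots$, agent $j$ observes $S_k^j$ with density $f^j=l^j(\cdot|\theta^*)$. All observations are independent. We require that each $\theta\ne\theta^*$ give at least one agent a distribution different from its true one.

The agents communicate over a deterministic sequence of directed graphs $\mathcal G_k=(V,E_k)$, $k\ge0$, with self-loops. Throughout, the sequence is $B$-strongly connected: the union of $\mathcal G_{kB},\dots,\mathcal G_{(k+1)B-1}$ is strongly connected for every $k$. Let $N_k^i$ be the set of in-neighbors of $i$ and $d_k^j$ the out-degree of $j$, both counting the self-loop.

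### A. Belief Update Rule

Starting from $y_0^i=1$ and $\mu_0^i=\pi$, the rule of [5] is

$$
y_{k+1}^i=\sum_{j\in N_k^i}\frac{y_k^j}{d_k^j},\qquad
\mu_{k+1}^i(\theta)=\frac1{Z_{k+1}^i}\Bigg(l^i(S_{k+1}^i|\theta)\prod_{j\in N_k^i}\mu_k^j(\theta)^{y_k^j/d_k^j}\Bigg)^{1/y_{k+1}^i}. \tag{1}
$$

A model is *admissible* if all the normalizers $Z_k^j$ are almost surely finite. Every model with discrete observations is admissible, because its likelihoods are at most one and a geometric mean of probability vectors has total mass at most one. Agent $i$ is *consistent* if $\mu_k^i(\theta^*)\to1$ almost surely.

The evidence that agent $i$ reports for $\theta$ against the truth is

$$
\varphi_k^i(\theta)=\log\frac{\mu_k^i(\theta)}{\mu_k^i(\theta^*)}-\log\frac{\pi(\theta)}{\pi(\theta^*)}.
$$

The weights $y_k^i$ depend only on the graphs and sum to $n$. We use the network constants

$$
\delta=\inf_{k,j}y_k^j,\qquad \lambda=\big(1-n^{-nB}\big)^{1/(nB)},\qquad
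T=1+\left\lceil\frac1{1-\lambda}\log\frac{32n^2}{\delta(1-\lambda)}\right\rceil,
$$

where $n^{-nB}\le\delta\le1$ by Lemma 6 below. For a starting time $\tau\ge1$, define

$$
F_\tau^i(q)=\sup_{K\ge\tau}\frac{\#\{k:\ \tau\le k\le K,\ y_k^i\le q\}}{K},\qquad
\Phi_\tau^i(u)=\sup_{0<q\le1}F_\tau^i(q)\,u^q .
$$

Thus $F_\tau^i(q)$ is the largest frequency with which the weight of agent $i$ is at most $q$. The function $\Phi_\tau^i$ combines how low the weight falls with how often it does so.

### B. Main Results

**Theorem 1.** *For any prior $\pi$ and any agent $i$, the following are equivalent under rule (1).*

*(a) Agent $i$ is consistent in every admissible model.*

*(b) There is $\tau\ge1$ such that*
$$\sum_{\theta\in\Theta}\Phi_\tau^i\big(\pi(\theta)\big)<\infty .$$

*If (b) fails, then for every choice of $\theta^*$ there is a model with discrete observations in which $\liminf_k\mu_k^i(\theta^*)=0$ almost surely.*

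When (a) holds we call $\pi$ *safe* for agent $i$.

**Corollary 2.** *Let $\Theta=\{\theta_1,\theta_2,\dots\}$ be infinite.*

*(a) Put $q^*=\inf\{q>0:\sum_\theta\pi(\theta)^q<\infty\}$. The prior is safe for agent $i$ if $\liminf_ky_k^i>q^*$, and unsafe if $\liminf_ky_k^i<q^*$.*

*(b) All priors are safe for agent $i$ if and only if $y_k^i\ge1$ for all large $k$. All priors are safe for all agents if and only if every weight equals one for all large $k$.*

*(c) On a fixed connected undirected graph with average degree $\bar d$, the prior $\pi(\theta_m)\propto m^{-a}$, $a>1$, is safe for agent $i$ if and only if $d^i>\bar d/a$.*

Convergence of the weights to one is not enough in part (b). Suppose one round makes the weights unequal, and all later rounds use a directed cycle of odd length. The weight matrix of this cycle is doubly stochastic and invertible, so the weight vector tends to $\mathbf 1$ geometrically but never equals it. That single round makes some prior unsafe for some agent.

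In the counterexamples we construct, only agent $i$ has informative observations, and by Doob's theorem it would learn on its own. It fails because it cooperates. Meanwhile, any agent whose weight is eventually at least one learns the truth from the messages of agent $i$.

Theorem 1 rests on the following inequality.

**Theorem 3.** *For every admissible model, every $\tau\geq 1$ and all numbers $u_\theta\ge0$,*

$$
\mathbb P\Big(\exists k\ge\tau:\ \sum_{\theta\ne\theta^*}u_\theta e^{\varphi_k^i(\theta)}\ge1\Big)\le C\sum_{\theta\ne\theta^*}\big(u_\theta+\Phi_\tau^i(u_\theta)\big). \tag{2}
$$

*Conversely, for $u\in(0,1]$, the supremum of $\mathbb P(\exists k\ge\tau: e^{\varphi_k^i(\theta)}\ge1/u)$ over models with two hypotheses $\theta,\theta^*$ is at least $\Phi_\tau^i(u)/8$.*

By Ville's inequality, the probability that a Bayesian ever reports a likelihood ratio of $1/u$ against the truth is at most $u$. Theorem 3 identifies $\Phi_\tau^i(u)$ as the additional term caused by the network. For an agent whose weight converges to $y<1$, this term is at least $u^y$.

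We next turn to rates. Let

$$
\gamma_\theta=-\sum_{j=1}^n\log\int (f^j)^{1-1/n}\,l^j(\cdot|\theta)^{1/n},\qquad \gamma=\inf_{\theta\ne\theta^*}\gamma_\theta .
$$

This is the network independent constant $\gamma_2$ of [5], with the Kullback–Leibler divergence replaced by the Rényi divergence of order $1-1/n$. A model is *separated* if $\gamma>0$.

**Theorem 4.** *Fix an agent $i$, and put $q_k=\min(1,y_k^i)$ and $\sigma_k=\sum_{\theta\in\Theta}\pi(\theta)^{q_k}\in[1,\infty]$.*

*(a) In every admissible model, for each $k>T$ and $\rho\in(0,1)$, with probability at least $1-\rho$,*
$$
1-\mu_k^i(\theta^*)\le\frac1{\pi(\theta^*)}\exp\Big(-(k-T-1)\gamma+\frac1{q_k}\log\frac{\sigma_k}{\rho}\Big).
$$

*(b) If $\log\sigma_k=o(k)$, then in every admissible separated model*
$$\limsup_k\frac1k\log\big(1-\mu_k^i(\theta^*)\big)\le-\gamma\quad\text{almost surely.}$$

*(c) Otherwise there is a separated model with discrete observations in which $\liminf_k\mu_k^i(\theta^*)=0$ almost surely. Moreover, one can arrange that $\mathbb P(\mu_{k_m}^i(\theta^*)\le1/m)\ge1/(2m)$ along times $k_m$ that exceed any prescribed sequence.*

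On regular graphs $\sigma_k=1$, so there the model in (c) would be learned exponentially fast. The failure is caused by the network.

Finally, we modify the rule. As in the min-rule of Mitra, Richards and Sundaram [19], each agent keeps a private Bayesian posterior $\nu_k^i(\theta)\propto\pi(\theta)\prod_{t\le k}l^i(S_t^i|\theta)$. We inject this posterior into push-sum together with a matching amount of weight. With $\beta_k=k^{-1/2}$, $z_0^i=1$ and $\tilde\mu_0^i=\pi$, let

$$
\begin{aligned}
z_{k+1}^i&=\beta_{k+1}+(1-\beta_{k+1})\sum_{j\in N_k^i}\frac{z_k^j}{d_k^j},\\
\tilde\mu_{k+1}^i(\theta)&\propto\Bigg(\nu_{k+1}^i(\theta)^{\beta_{k+1}}\prod_{j\in N_k^i}\tilde\mu_k^j(\theta)^{(1-\beta_{k+1})z_k^j/d_k^j}\Bigg)^{1/z_{k+1}^i}.
\end{aligned}\tag{3}
$$

A message still consists of one belief and one weight. Define $\tilde\varphi_k^i$ from $\tilde\mu_k^i$ as before.

**Theorem 5.** *Rule (3) is well defined for every prior and every model, and it has the following properties.*

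*(a) For all $u_\theta\ge0$, $\ \mathbb P\big(\exists i,\ \exists k\ge1:\sum_\theta u_\theta e^{\tilde\varphi_k^i(\theta)}\ge1\big)\le n\sum_\theta u_\theta$.*

*(b) For all $i$ and $\theta$, $\ \frac1k\tilde\varphi_k^i(\theta)\to-\frac1n\sum_jD_{KL}\big(f^j\,\|\,l^j(\cdot|\theta)\big)$ almost surely.*

*(c) Every agent is consistent.*

**Remark 1.** Suppose the log-likelihood ratios are bounded uniformly in $\theta$, as in [5], [10]. Then Proposition 7, Lemmas 9 and 10, and dominated convergence show that rule (1) is consistent for every prior. This explains why the phenomenon is absent from those works. In our counterexamples, every finite subfamily of hypotheses has bounded log-likelihood ratios.

## III. Convergence Analysis

Fix the agent $i$ and drop its superscript from $y_k$, $\mu_k$, $\varphi_k$, $F_\tau$ and $\Phi_\tau$. Recall that $q_k=\min(1,y_k)\ge\delta$. In this section, sums over $\theta$ exclude $\theta^*$. Let $[A_k]_{aj}=1/d_k^j$ if $(j,a)\in E_k$, and zero otherwise. These matrices are column stochastic. Define

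$$
L_t^j(\theta)=\log\frac{l^j(S_t^j|\theta)}{f^j(S_t^j)},\qquad
w_{k,t}^j=\frac{[A_{k-1:t}]_{ij}}{y_k},\qquad
\epsilon_s=\frac{8\lambda^{s-1}}{\delta},\qquad \kappa=n\sum_{s\ge T}\epsilon_s .
$$

The choice of $T$ gives $\kappa\le1/(4n)$.

We use two known results. The first is Ville's inequality [18]: a nonnegative martingale with mean $a$ ever reaches a level $v>0$ with probability at most $a/v$. The second concerns products of the matrices $A_k$.

**Lemma 6** ([7, Corollary 2]). *We have $\delta\ge n^{-nB}$, and there are stochastic vectors $\phi_k$ such that $|[A_{k:t}]_{aj}-\phi_k^a|\le4\lambda^{k-t}$ for all $a,j$ and $k\ge t\ge0$.*

**Proposition 7.** *The evidence satisfies*
$$\varphi_k(\theta)=\sum_{t=1}^k\sum_{j=1}^nw_{k,t}^jL_t^j(\theta).$$
*Moreover, $0\le w_{k,t}^j\le1/y_k$, $\ w_{k,k}^i=1/y_k$, and $|w_{k,t}^j-1/n|\le\epsilon_{k-t}$ for $t<k$.*

*Proof.* The exponents of the neighbors' beliefs in (1) sum to one, so the prior cancels in $\varphi$. The vector $x_k=(y_k^j\varphi_k^j(\theta))_j$ therefore obeys $x_{k+1}=A_kx_k+(L_{k+1}^j(\theta))_j$, with $x_0=0$. This is the recursion of [5]. Unrolling it gives the formula, and the first two properties of $w$ follow from column stochasticity.

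Next, $y_k/n=\sum_a[A_{k-1:t}]_{ia}\,y_t^a/n$ is a convex combination of the entries in row $i$ of $A_{k-1:t}$. By Lemma 6, any two of these entries differ by at most $8\lambda^{k-t-1}$. Dividing by $y_k\ge\delta$ gives the last property. ∎

Call an observation made at time $t$ *old* at time $k$ if $t\le k-T$. Old observations have exponents in $[\frac3{4n},\frac5{4n}]$, and their contribution is

$$
\psi_k(\theta)=\sum_{1\le t\le k-T}\ \sum_jw_{k,t}^jL_t^j(\theta).
$$

We begin with estimates for one observation. For $w\in[0,1]$ let

$$
\Lambda_\theta^j(w)=-\log\mathbb E\,e^{wL_t^j(\theta)},\qquad
h_\theta^j=\int\Big(\sqrt{l^j(\cdot|\theta)}-\sqrt{f^j}\Big)^2,\qquad h_\theta=\sum_jh_\theta^j .
$$

Then $\gamma_\theta=\sum_j\Lambda_\theta^j(1/n)$, and $0<h_\theta\le2n$ for $\theta\ne\theta^*$.

**Lemma 8.** *Write $\Lambda=\Lambda_\theta^j$ and $L=L_t^j(\theta)$. For $q,w\in[0,1]$:*

*(a) $\Lambda(w)\ge\min(w,1-w)\,h_\theta^j$. In particular, $\gamma_\theta\ge h_\theta/n$.*

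*(b) $\Lambda(qw)\ge q\,(1-n|w-1/n|)\,\Lambda(1/n)$.*

*(c) $\mathbb E[\max(1,e^L)\,\mathbb 1\{|L|>1\}]\le7h_\theta^j$.*

*Proof.* By Hölder's inequality $\Lambda$ is concave, and $\Lambda(0)=\Lambda(1)=0$. Hence it lies above the two chords joining these endpoints to any point of its graph.

Using the point $1/2$, where $\Lambda(1/2)=-\log(1-h_\theta^j/2)\ge h_\theta^j/2$, gives (a). Using the point $1/n$, together with $1/(1-1/n)\le n$ and $\Lambda(qw)\ge q\Lambda(w)$, gives (b).

For (c), abbreviate the two densities by $l$ and $f$. Wherever $|\log(l/f)|>1$, we have
$$(\sqrt l-\sqrt f)^2\ge(1-e^{-1/2})^2\max(l,f)\ge\tfrac17\max(l,f).$$
Integrating gives the claim. ∎

**Lemma 9.** *For $\theta\neq\theta^*$, $k>T$ and $0<q\le q_k$,*
$$\mathbb E\,e^{q\varphi_k(\theta)}\le e^{-q(k-T-1)\gamma_\theta}.$$
*Consequently $e^{\varphi_k(\theta)}\to0$ almost surely.*

*Proof.* The expectation factors over the observations. All exponents $qw_{k,t}^j$ lie in $[0,1]$, so every factor is at most one. By Lemma 8(b), the product of the old factors is at most

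$$
\exp\Big(-q\gamma_\theta\sum_{t=1}^{k-T}(1-n\epsilon_{k-t})\Big)\le\exp\big(-q\gamma_\theta(k-T-\kappa)\big).
$$

This proves the bound. Taking $q=\delta$ shows that $\sum_{k>T}e^{\delta\varphi_k(\theta)}$ has finite mean, so its terms tend to zero almost surely. ∎

The next lemma controls the old observations uniformly in time, however close $\theta$ is to the truth.

**Lemma 10.** *For every $\theta\ne\theta^*$ and $k\ge1$,*
$$
\big\|e^{\psi_k(\theta)}\big\|_{L^{4/3}}\le e^{T/2}e^{-kh_\theta/(4n)},\qquad \mathbb E\sup_{k\geq 1}e^{\psi_k(\theta)}\le25n .
$$

*Proof.* We omit $\theta$. For an old observation, $\frac43w_{k,t}^j\in[\frac1n,\frac56]$. Lemma 8(a) therefore gives $\mathbb Ee^{4\psi_k/3}\le e^{-(k-T)^+h/(3n)}$. The first bound follows because $h\le2n$.

For the second bound, let $Y_k=\frac1n\sum_{1\le t\le k-T}\sum_jL_t^j$. The process $e^{nY_k}$ is a martingale with mean one. Thus $\mathbb P(\sup_ke^{Y_k}>v)\le v^{-n}$, and $\mathbb E\sup_ke^{Y_k}\le2$.

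Put $M_t^j=|L_t^j|\,\mathbb 1\{|L_t^j|>1\}$. With sums over $(t,j)$ ranging over old observations, Proposition 7 gives

$$
\psi_k\le Y_k+\kappa+\sum_{t,j}\epsilon_{k-t}M_t^j .
$$

The numbers $\epsilon_{k-t}/\kappa$ sum to at most one over these pairs. By convexity,
$$\exp\Big(\sum_{t,j}\epsilon_{k-t}M_t^j\Big)\le1+\sum_{t,j}\frac{\epsilon_{k-t}}{\kappa}\big(e^{\kappa M_t^j}-1\big).$$
It follows that

$$
e^{-\kappa}\sup_ke^{\psi_k}\le\sup_ke^{Y_k}+\sum_{k>T}\sum_{t,j}\frac{\epsilon_{k-t}}{\kappa}\,e^{Y_k+\kappa|L_t^j|}\,\mathbb 1\{|L_t^j|>1\}.
$$

The expectation of $e^{Y_k+\kappa|L_t^j|}\mathbb 1\{|L_t^j|>1\}$ factors over the observations:

- Since $1/n\pm\kappa\in[0,1]$, the factor of $(t,j)$ is at most $7h$ by Lemma 8(c).
- The other factors at time $t$ are at most one.
- Each of the other $k-T-1$ old times contributes at most $e^{-h/n}$ by Lemma 8(a).

The double sum therefore has mean at most $7h/(1-e^{-h/n})\le7(n+h)\le21n$. Finally, $e^\kappa(2+21n)\le25n$. ∎

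The recent observations will be handled by a deterministic count. This is where $\Phi_\tau$ arises.

**Lemma 11.** *Let $u_\theta,r_\theta\ge0$ and $b_\theta>0$, and set*
$$
G_k=\sum_\theta u_\theta^{q_k}e^{-b_\theta k}r_\theta,\qquad Q=\sum_\theta\big(u_\theta+\Phi_\tau(u_\theta)\big)\frac{r_\theta}{b_\theta}.
$$
*Then $\sum_{k\ge\tau}\min(1,G_k)^{4/3}\le16Q$.*

*Proof.* Fix $v>0$ and, for $m\ge0$, let
$$J_m=\{k\ge\tau:\ 2^m\le k<2^{m+1},\ G_k\ge v\}.$$
If $J_m$ is nonempty, choose $k\in J_m$ with the largest $q_k$, and call this value $q$. We claim that

$$
|J_m|\,u^q\le2^{m+1}\big(u+\Phi_\tau(u)\big)\qquad\text{for all }u\ge0 .
$$

This is clear if $q=1$. If $q<1$, the weight is at most $q$ at every time in $J_m$. Hence $|J_m|\le2^{m+1}F_\tau(q)$, which proves the claim. Consequently,

$$
v|J_m|\le|J_m|\,G_k\le\sum_\theta\big(u_\theta+\Phi_\tau(u_\theta)\big)\,r_\theta\,2^{m+1}e^{-b_\theta2^m}.
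$$

Since $2^{m+1}e^{-b2^m}\le4\int_{2^{m-1}}^{2^m}e^{-bx}dx$, summing over $m$ gives $\#\{k\ge\tau:G_k\ge v\}\le4Q/v$. Therefore

$$
\sum_{k\ge\tau}\min(1,G_k)^{4/3}=\int_0^1\tfrac43v^{1/3}\,\#\{k\ge\tau:G_k\ge v\}\,dv\le16Q. \qquad ∎
$$

For the lower bounds we use densities with narrow peaks. Densities that fit the sample by accident are a classical source of Bayesian inconsistency [20]. Here it suffices to fit one observation.

Let $f^i$ be uniform on $(0,1]$, and let the other agents observe a constant. A *spike with parameters* $(\eta,a)$, where $0<\eta\le1/2$, is a density

$$
l^i(s|\theta)=1-\eta+\frac\eta a\,\mathbb 1\{s\in I\},
$$

where $I\subset(0,1]$ is an interval of length $a$, open on the left and closed on the right.

**Lemma 12.** *If $\theta$ is such a spike, $S_k^i\in I$, and $a\le\eta(1-\eta)^ku^{y_k}$, then $e^{\varphi_k(\theta)}\ge1/u$.*

*Proof.* We have $y_k\varphi_k(\theta)=\sum_{t=1}^k[A_{k-1:t}]_{ii}L_t^i(\theta)$. Every coefficient lies in $[0,1]$, so every term is at least $\log(1-\eta)$. The last coefficient equals one, so the last term is at least $\log(\eta/a)$. Hence
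$$y_k\varphi_k(\theta)\ge\log\frac{\eta(1-\eta)^k}{a}\ge y_k\log\frac1u. \qquad ∎$$

**Lemma 13.** *Let $\Theta_1,\Theta_2,\dots$ be disjoint finite subsets of $\Theta\setminus\{\theta^*\}$. Suppose each $\theta\in\Theta_m$ has spike parameters $(\eta_\theta,a_\theta)$ with $a_\theta<1$, and a nonempty finite set of times $J_\theta$, such that:*

*(i) all times assigned to $\Theta_{m+1}$ are later than all times assigned to $\Theta_m$;*

*(ii) $a_\theta\le\eta_\theta(1-\eta_\theta)^k\,(\pi(\theta)/m)^{y_k}$ for every $k\in J_\theta$;*

*(iii) $\frac1{2m}\le\sum_{\theta\in\Theta_m}|J_\theta|\,a_\theta\le\frac1m$.*

*Then there is a model with discrete observations in which $\liminf_k\mu_k(\theta^*)=0$ almost surely.*

*Proof.* By (iii), the spikes of $\Theta_m$ can be placed on disjoint intervals $I_\theta\subset(0,1/m]$. Give every remaining $\theta\ne\theta^*$ the density $\frac12+\mathbb 1\{s>\frac12\}$.

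The endpoints of all these intervals, together with the points $1/m$, accumulate only at zero. They cut $(0,1]$ into countably many cells on which every density is constant. Observing only the cell leaves all likelihood ratios unchanged. The model is therefore equivalent to one with discrete observations, and it is admissible.

Let $\mathcal B_m$ be the event that $S_k^i\in I_\theta$ for some $\theta\in\Theta_m$ and $k\in J_\theta$. Since the intervals of $\Theta_m$ are disjoint,

$$
\mathbb P(\mathcal B_m)=1-\prod_k\Big(1-\sum_{\theta\in\Theta_m:\,k\in J_\theta}a_\theta\Big)\ge1-e^{-1/(2m)} .
$$

These events are independent by (i). By the second Borel–Cantelli lemma, infinitely many of them occur almost surely. On $\mathcal B_m$, condition (ii) and Lemma 12 give $\pi(\theta)e^{\varphi_k(\theta)}\ge m$ for the corresponding $\theta$ and $k$. Hence

$$
\mu_k(\theta^*)\le\frac{\mu_k(\theta^*)}{\mu_k(\theta)}=\frac{\pi(\theta^*)}{\pi(\theta)e^{\varphi_k(\theta)}}\le\frac1m. \qquad ∎
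$$

We can now prove the results of Section II, starting with the maximal inequality.

**Proof of Theorem 3.** Add independent dummy observations with the true distributions at times $t\le0$. The window $W_k=(S_t^j)_{k-T<t\le k,\ j\le n}$ then has the same law for every $k\ge1$, and it is independent of $(\psi_k(\theta))_\theta$. With $(t,j)$ ranging over the window, define

$$
r_\theta(W_k)=\exp\Big(\sum_{t,j}L_t^j(\theta)^+\Big)\,\mathbb 1\Big\{\max_{t,j}L_t^j(\theta)>1\Big\}.
$$

The function $r_\theta$ does not depend on $k$. A union bound over $(t,j)$, Lemma 8(c) and the bound $\mathbb Ee^{L^+}\le2$ give

$$
\mathbb E\,r_\theta(W_k)\le7T2^{nT}h_\theta . \tag{4}
$$

All exponents lie between $0$ and $1/q_k\le1/\delta$, so

$$
e^{\varphi_k(\theta)}\le e^{\psi_k(\theta)}\Big(e^{nT/\delta}+r_\theta(W_k)^{1/q_k}\Big).
$$

Put $R_k=\sum_\theta u_\theta e^{\psi_k(\theta)}r_\theta(W_k)^{1/q_k}$. The probability in (2) is at most

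$$
\mathbb P\Big(e^{nT/\delta}\sum_\theta u_\theta\sup_ke^{\psi_k(\theta)}\ge\tfrac12\Big)+\sum_{k\ge\tau}\mathbb P\big(R_k\ge\tfrac12\big). \tag{5}
$$

By Lemma 10 and Markov's inequality, the first term is at most $C\sum_\theta u_\theta$.

For the second term, condition on $W_k=s$. By Minkowski's inequality and Lemma 10, the conditional $L^{4/3}$ norm of $R_k$ is at most $e^{T/2}H_k(s)$, where

$$
H_k(s)=\sum_\theta u_\theta\,e^{-kh_\theta/(4n)}\,r_\theta(s)^{1/q_k}.
$$

Markov's inequality gives $\mathbb P(R_k\ge\frac12\mid W_k=s)\le C\min(1,H_k(s))^{4/3}$.

Set $b_\theta=\delta h_\theta/(4n)$. Since $\delta\le q_k\le1$, subadditivity of $x\mapsto x^{q_k}$ yields

$$
\min(1,H_k(s))\le H_k(s)^{q_k}\le G_k(s):=\sum_\theta u_\theta^{q_k}e^{-b_\theta k}r_\theta(s).
$$

All windows have the law of $W_1$. We may therefore sum over $k$ for a fixed value of the window and apply Lemma 11:

$$
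\sum_{k\ge\tau}\mathbb P\big(R_k\ge\tfrac12\big)\le C\,\mathbb E\sum_{k\ge\tau}\min\big(1,G_k(W_1)\big)^{4/3}
\le C\sum_\theta\big(u_\theta+\Phi_\tau(u_\theta)\big)\frac{\mathbb E\,r_\theta(W_1)}{b_\theta}.
$$

By (4), the last ratio is at most $C$, since $h_\theta$ cancels. Together with (5), this proves (2).

For the converse, fix $q\in(0,1]$ and $K\ge\tau$, and take

$$
\eta=\frac1{2K},\qquad a=\frac{u^q}{4K},\qquad J=\{k:\ \tau\le k\le K,\ y_k\le q\}. \tag{6}
$$

For $k\in J$ we have $(1-\eta)^k\ge\frac12$ and $u^{y_k}\ge u^q$, so $a\le\eta(1-\eta)^ku^{y_k}$. By Lemma 12, the ratio $1/u$ is reached whenever $S_k^i\in I$ for some $k\in J$. As $|J|a\le1$, this event has probability

$$
1-(1-a)^{|J|}\ge\frac{|J|a}2=\frac18\cdot\frac{|J|}{K}\,u^q .
$$

Taking the supremum over $K$ and $q$ completes the proof. ∎

**Proof of Theorem 1.** Since only exponents $q\le1$ enter its definition, $\Phi_\tau$ satisfies

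$$
\Phi_\tau(cu)\le c\,\Phi_\tau(u)\qquad(c\ge1). \tag{7}
$$

*Sufficiency.* Assume (b), and let $O_k=\sum_\theta\pi(\theta)e^{\varphi_k(\theta)}$, so that $1-\mu_k(\theta^*)\le O_k/\pi(\theta^*)$. Fix $\xi\in(0,1)$ and a finite set $\Theta_0$. By Lemma 9, the terms of $O_k$ indexed by $\Theta_0$ tend to zero almost surely. Apply (2) with $u_\theta=\pi(\theta)/\xi$ outside $\Theta_0$ and $u_\theta=0$ inside. Using (7), we obtain

$$
\mathbb P\Big(\limsup_kO_k>\xi\Big)\le\frac C\xi\sum_{\theta\notin\Theta_0}\big(\pi(\theta)+\Phi_\tau(\pi(\theta))\big).
$$

The right side tends to zero as $\Theta_0$ increases to $\Theta$. Since $\xi$ is arbitrary, $O_k\to0$ almost surely.

*Necessity.* Suppose the series in (b) diverges for every $\tau$. We construct the sets of Lemma 13 in stages.

At stage $m$, choose $\tau$ later than all times assigned so far, and put $u_\theta=\pi(\theta)/m$. By (7), the sum of $\Phi_\tau(u_\theta)$ over the hypotheses $\theta\ne\theta^*$ not yet used diverges. Its terms tend to zero, because $F_\tau(q)=0$ for $q<\delta$ implies $\Phi_\tau(u)\le u^\delta$ for $u\le1$.

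For each unused $\theta$ with $\Phi_\tau(u_\theta)>0$, apply (6) with $u=u_\theta$ and with $q,K$ attaining the supremum in $\Phi_\tau(u_\theta)$ within a factor of two. The resulting $\eta_\theta,a_\theta,J_\theta$ satisfy condition (ii), and

$$
\tfrac18\Phi_\tau(u_\theta)\le|J_\theta|\,a_\theta\le\tfrac14\Phi_\tau(u_\theta).
$$

Discard the finitely many hypotheses with $|J_\theta|a_\theta>1/(2m)$. Add the others to $\Theta_m$ one at a time, until the sum of $|J_\theta|a_\theta$ first reaches $1/(2m)$. This gives (iii), and (i) holds by the choice of $\tau$. Lemma 13 now provides the model. ∎

**Proof of Corollary 2.** We use three consequences of the definition of $\Phi_\tau$, valid for $u\le1$.

1. If $y_k\ge q$ for all $k\ge\tau$, then $\Phi_\tau(u)\le u^{\min(q,1)}$.
2. If $k\ge\tau$ and $y_k\le1$, then $\Phi_\tau(u)\ge u^{y_k}/k$.
3. If $y_k\to y<1$, then $F_\tau(q)=1$ for all $q>y$, so $\Phi_\tau(u)\ge u^y$.

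Facts 1 and 2 give (a).

In (b), sufficiency follows from fact 1. For necessity, take $\pi(\theta_m)\propto1/(m\log^2(m+1))$. No power $q<1$ of this prior is summable, so by fact 2 it is unsafe whenever $y_k<1$ infinitely often. The statement about all agents follows because the weights sum to $n$.

In (c), the weight matrix is primitive and fixes the degree vector, so $y_k^i\to d^i/\bar d$. Also, $\sum_m m^{-aq}<\infty$ exactly when $q>1/a$. Fact 1 settles the case $d^i/\bar d>1/a$, and fact 3 settles the case $d^i/\bar d\le1/a$. ∎

**Proof of Theorem 4.** For (a) we use the fractional power argument familiar from [16], [17]. By subadditivity and Lemma 9,

$$
\mathbb E\,O_k^{q_k}\le\sum_\theta\pi(\theta)^{q_k}\,\mathbb Ee^{q_k\varphi_k(\theta)}\le\sigma_k\,e^{-q_k(k-T-1)\gamma}.
$$

Markov's inequality and $1-\mu_k(\theta^*)\le O_k/\pi(\theta^*)$ give (a). Taking $\rho=k^{-2}$, using $q_k\ge\delta$ and applying the Borel–Cantelli lemma gives (b).

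For (c), there is $\eta\in(0,\frac12]$ such that $\limsup_k(1-\eta)^k\sigma_k=\infty$. At stage $m$, let $U$ be the number of hypotheses already used, counting $\theta^*$. Choose $k=k_m$ later than the previous times, and as large as desired, so that

$$
(1-\eta)^k\le\min\Big(\frac1{2m},\frac\eta2\Big),\qquad \frac\eta m(1-\eta)^k(\sigma_k-U)\ge1 .
$$

Then $\sigma_k>1$, so $q_k=y_k<1$. For each unused $\theta$, set
$$\eta_\theta=\eta,\qquad J_\theta=\{k\},\qquad a_\theta=\eta(1-\eta)^k(\pi(\theta)/m)^{y_k}.$$
Each $a_\theta$ is at most $1/(2m)$, and their sum is at least one. Hence some finite set $\Theta_m$ satisfies (iii), and Lemma 13 applies. In this case $\mathbb P(\mathcal B_m)=\sum_{\theta\in\Theta_m}a_\theta\ge1/(2m)$, which is the claimed bound at time $k_m$.

It remains to check separation. A spike gives its interval probability at least $\eta$, while $f^i$ gives it at most $\eta/2$. Total variation distance is at most $\sqrt{h_\theta^i}$, so $\gamma_\theta\ge h_\theta/n\ge\eta^2/(4n)$. All other false hypotheses share one fixed nonuniform density. Thus $\gamma>0$. ∎

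**Proof of Theorem 5.** The right side of (3) is a weighted geometric mean of strictly positive probability vectors. Its total mass lies in $(0,1]$, so the rule is well defined.

Let $X_t^j(\theta)=\sum_{s=1}^tL_s^j(\theta)$ and $g_{k,t}=\beta_t\prod_{s=t+1}^k(1-\beta_s)$. The vectors $(z_k^j\tilde\varphi_k^j(\theta))_j$ and $(z_k^j)_j$ both satisfy
$$x_{k+1}=(1-\beta_{k+1})A_kx_k+\beta_{k+1}e_{k+1},$$
with inputs $e_k=(X_k^j(\theta))_j$ and $e_k=\mathbf 1$, respectively. Since $\beta_1=1$, unrolling gives

$$
\tilde\varphi_k^i(\theta)=\sum_{t=1}^k\sum_jv_{k,t}^jX_t^j(\theta),\qquad
v_{k,t}^j=\frac{g_{k,t}\,w_{k,t}^j}{\sum_{t',j'}g_{k,t'}\,w_{k,t'}^{j'}} . \tag{8}
$$

This is a convex combination whose coefficients do not depend on $\theta$. Hence, for every $i$ and $k$,

$$
\sum_\theta u_\theta e^{\tilde\varphi_k^i(\theta)}\le\max_j\ \max_{t\le k}\ \sum_\theta u_\theta e^{X_t^j(\theta)} .
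$$

For each $j$, the last sum is a nonnegative martingale in $t$ with mean $\sum_\theta u_\theta$. This also holds if $\theta^*$ is included in the sums. Ville's inequality and a union bound over $j$ prove (a).

For (b), note that
$$\sum_{t\le k-M}g_{k,t}=\prod_{s=k-M+1}^k(1-\beta_s)\qquad(0\le M<k).$$
This equals one for $M=0$ and tends to one for each fixed $M$. For fixed $\xi\in(0,1)$ and $M=\lceil\xi k\rceil$, it is at most $e^{-\xi\sqrt k}$. The exponents $w_{k,t}^j$ are at most $1/\delta$, and they are within $\epsilon_M$ of $1/n$ when $t\le k-M$. It follows that, for each $j$,

$$
\sum_tv_{k,t}^j\to\frac1n,\qquad \sum_{t\le(1-\xi)k}v_{k,t}^j\to0 .
$$

The nonnegative numbers $v_{k,t}^j\,t/k$ therefore tend to zero for fixed $t$, and their sum over $t$ tends to $1/n$. By the strong law, $X_t^j(\theta)/t\to-D_{KL}(f^j\|l^j(\cdot|\theta))$ almost surely, where the limit may be $-\infty$. Toeplitz's lemma applied to (8) gives (b).

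In particular, $e^{\tilde\varphi_k^i(\theta)}\to0$ for each $\theta\ne\theta^*$. The sufficiency argument of Theorem 1, with (a) in place of (2), proves (c). ∎

## IV. Conclusions and Future Work

With finitely many hypotheses and bounded log-likelihood ratios, the imbalance of the network only delays push-sum learning. With countably many hypotheses and general likelihoods, it decides whether learning is guaranteed at all. We found the exact condition for every prior, every agent and every $B$-strongly connected graph sequence. It compares the tail of the prior with the depth and frequency of the agent's low weights. We also showed that the obstruction belongs to the particular rule: injecting private posteriors together with weight keeps the network independent rate and restores consistency for all priors.

Our criterion concerns almost sure convergence in well-specified models. The proof of Theorem 5(b) uses the data only through the law of large numbers, so under conflicting hypotheses with finite divergences, rule (3) still compares any two hypotheses by the group confidence of [5]. An exact consistency criterion for infinitely many conflicting hypotheses remains open. So does the characterization of contraction rates for rule (1) when the prior gives no mass to the true hypothesis.

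## References

[1] A. Jadbabaie, P. Molavi, A. Sandroni and A. Tahbaz-Salehi, "Non-Bayesian social learning," *Games and Economic Behavior*, vol. 76, 2012.

[2] S. Shahrampour, A. Rakhlin and A. Jadbabaie, "Distributed detection: Finite-time analysis and impact of network topology," *IEEE Trans. Automatic Control*, vol. 61, 2016.

[3] A. Lalitha, T. Javidi and A. Sarwate, "Social learning and distributed hypothesis testing," *IEEE Trans. Information Theory*, vol. 64, 2018.

[4] A. Nedić, A. Olshevsky and C. A. Uribe, "Nonasymptotic convergence rates for cooperative learning over time-varying directed graphs," arXiv:1410.1977.

[5] A. Nedić, A. Olshevsky and C. A. Uribe, "Network independent rates in distributed learning," arXiv:1509.08574.

[6] D. Kempe, A. Dobra and J. Gehrke, "Gossip-based computation of aggregate information," in *Proc. FOCS*, 2003.

[7] A. Nedić and A. Olshevsky, "Distributed optimization over time-varying directed graphs," *IEEE Trans. Automatic Control*, vol. 60, 2015.

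[8] A. Nedić, A. Olshevsky and C. A. Uribe, "Distributed Gaussian learning over time-varying directed graphs," in *Proc. Asilomar Conference*, 2016.

[9] C. A. Uribe, J. Z. Hare, L. Kaplan and A. Jadbabaie, "Non-Bayesian social learning with uncertain models over time-varying directed graphs," arXiv:1909.04255.

[10] A. Nedić, A. Olshevsky and C. A. Uribe, "Distributed learning with infinitely many hypotheses," arXiv:1605.02105.

[11] C. A. Uribe, A. Olshevsky and A. Nedić, "Nonasymptotic concentration rates in cooperative learning," Parts I and II, *IEEE Trans. Control of Network Systems*, vol. 9, 2022.

[12] B. Wu and C. A. Uribe, "Frequentist guarantees of distributed (non)-Bayesian inference," arXiv:2311.08214.

[13] J. L. Doob, "Application of the theory of martingales," in *Le Calcul des Probabilités et ses Applications*, CNRS, 1949.

[14] S. Walker and N. L. Hjort, "On Bayesian consistency," *J. Royal Statistical Society B*, vol. 63, 2001.

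[15] T. Zhang, "From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation," *Annals of Statistics*, vol. 34, 2006.

[16] A. R. Barron and T. M. Cover, "Minimum complexity density estimation," *IEEE Trans. Information Theory*, vol. 37, 1991.

[17] S. Walker, "New approaches to Bayesian consistency," *Annals of Statistics*, vol. 32, 2004.

[18] J. Ville, *Étude critique de la notion de collectif*, Gauthier-Villars, 1939.

[19] A. Mitra, J. A. Richards and S. Sundaram, "A new approach to distributed hypothesis testing and non-Bayesian learning: Improved learning rate and Byzantine resilience," *IEEE Trans. Automatic Control*, vol. 66, 2021.

[20] A. Barron, M. J. Schervish and L. Wasserman, "The consistency of posterior distributions in nonparametric problems," *Annals of Statistics*, vol. 27, 1999.
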